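# The Worst-Case Order of Near-Optimal Linear Controllers for the $\ell_1$ Multiblock Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast the order of a linear controller may have to grow as its cost approaches the optimum of a fixed multiblock $\ell_1$ problem. Under the standard assumptions, which exclude zeros on the unit circle, every plant has controllers of order $o(1/\epsilon)$ that are within $\epsilon$ of optimal. A reweighted form of the quadratic program of Elia and Dahleh produces them. The main result is that this exponent cannot be lowered. For each $\delta>0$ there is a plant satisfying the same assumptions on which, for every $n\ge1$, each linear controller with $n$ states exceeds the optimal cost by at least $c\,n^{-1-\delta}$. This includes time-varying controllers. The plant has real coefficients, and its dimensions depend on $\delta$. We also give a plant with rational coefficients whose unique optimal closed-loop response does not decay exponentially.**

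***Index Terms*—Computational methods, controller order, convergence rate, $\ell_1$ control, optimal control.**

## I. Introduction

A one-block $\ell_1$ problem without zeros on the unit circle reduces to a finite linear program and has an optimal controller of finite order [4], [5]. Multiblock problems are solved by successive approximation, and the order of the controller tends to grow with the accuracy. This is known as order inflation. The available methods deal with it in different ways.

The $Q$-design method [3] restricts the Youla parameter to a finite impulse response (FIR). The finitely many variables method [4] does the same with the closed-loop map. The scaled-$Q$ method [11] and the quadratic programming method of Elia and Dahleh [9] supply converging lower bounds without interpolation conditions. In all of these, the bound on the controller order grows linearly with the horizon.

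Delay augmentation (DA) [8] can avoid inflation, because it sometimes identifies a rational optimal solution. Multiblock examples with such solutions were found by Staffans [17]. Elia and Dahleh point out that it is not known for which problems DA has this property, and they propose combining it with their method [9, Sec. VI]. The underlying question is whether some algorithm can always return controllers of much lower order than FIR approximation does.

Earlier results do not answer this. The order of an optimal controller is not bounded in terms of the plant order [13], even under state feedback [7]. In those examples, however, the plant varies, and each plant has an optimal controller of finite order. Sufficient truncation lengths for certain $\ell_1$ problems are given in [20]. In related quadratic problems, FIR errors decay geometrically because the optimal response does [1], [6]. If the same held here, order $O(\log(1/\epsilon))$ would suffice. We know of no earlier polynomial lower bound for a fixed plant under the standard assumptions.

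This paper shows that the worst-case order grows like $1/\epsilon$, up to an arbitrarily small change in the exponent. The upper bound is an elementary tapering argument. The lower bound is the main contribution. It applies to all linear controllers, and hence to DA, to model reduction, and to any combination of such methods. It is a worst-case statement about specially constructed plants with many inputs and outputs.

The idea is as follows. A sequence with a prescribed nonnegative sum has least $\ell_1$ norm exactly when it is nonnegative. The rows of an $\ell_1$ problem can therefore impose a finite list of time-invariant linear inequalities. We construct a list whose only solution is a sparse train of pulses, the pulse at time $T$ having size nearly $1/T$. Violating the inequalities changes the solution up to time $t$ by at most a polynomial in $t$ times the violation. If the train is sparse enough, the pulses before $T$ are then fixed very accurately. Finitely many conditions on the unit circle confine the remaining mass to times that are more than $T$ apart, and such a response needs about $T$ states.

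Several ingredients have precedents. Self-similar optimal solutions for chains of integrators go back to Fuller [10], although his switching times accumulate at a finite time. We store a binary sequence in a Cantor set, as in [16]. Piecewise affine dynamics are embedded in an optimal control problem, for another purpose, in [12]. That time variation does not lower the optimal cost is due to Shamma and Dahleh [15]; we use a form of the familiar averaging over time shifts that retains the number of states.

Section II fixes the notation, and Section III proves the upper bound. Section IV proves the lower bound. Section V gives the example with rational coefficients, and Section VI concludes. Three longer proofs are in the Appendix.

## II. Notation and Problem Setup

Sequences are indexed by $t\ge0$ and identified with their transforms $x=\sum_t x(t)\lambda^t$. Thus products are convolutions, and polynomials are finitely supported sequences. We write $\nabla=1-\lambda$ and $x_-=\max(-x,0)$. Inequalities between sequences hold sample by sample. A sequence has a *finite $j$th moment* if $\sum_t(1+t)^j|x(t)|<\infty$. For matrix sequences,

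$$\|\Phi\|_1=\max_i\sum_j\sum_t|\Phi_{ij}(t)|.$$

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem at hand, but not on time indices, the horizon, the controller order, or the decision variables.

The plant has $n_x$ states and $n_y$ measurements:

$$\begin{aligned}x(t+1)&=Ax(t)+B_1w(t)+B_2u(t)\\ z(t)&=C_1x(t)+D_{11}w(t)+D_{12}u(t)\\ y(t)&=C_2x(t)+D_{21}w(t)+D_{22}u(t).\end{aligned}$$

We use the hypotheses of [9].

*Assumption 2.1:*

A1) The pair $(A,B_2)$ is stabilizable and the pair $(C_2,A)$ is detectable.

A2) $D_{12}$ is injective and $D_{21}$ is surjective.

A3) $\begin{bmatrix}A-sI&B_2\\C_1&D_{12}\end{bmatrix}$ is injective for $|s|=1$.

A4) $\begin{bmatrix}A-sI&B_1\\C_2&D_{21}\end{bmatrix}$ is surjective for $|s|=1$.

A5) $D_{11}$ and $D_{22}$ vanish.

Fix an observer-based Youla parameterization $\Phi=H-UQV$ of the closed-loop maps [4], and let

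$$\mu^o=\min_{Q\in\ell_1}\|H-UQV\|_1.\tag{1}$$

The minimum is attained. Indeed, $U$ and $V$ have full rank on the unit circle, so a minimizing sequence of parameters is bounded in $\ell_1$. Any pointwise limit point $Q^o$ is optimal by Fatou's lemma.

Let $\mathcal E(n)$ be the infimum of $\|\Phi\|_1-\mu^o$ over stabilizing linear time-invariant controllers with at most $n$ states. Let $e_N$ be the same infimum over parameters of *length* $N$, that is, with $Q(t)=0$ for $t\ge N$. Both quantities are nonincreasing, and

$$\mathcal E(n_x+n_yN)\le e_N.\tag{2}$$

A *linear controller with $n$ states* is any system

$$x_K(t+1)=A_K(t)x_K(t)+B_K(t)y(t),\qquad u(t)=C_K(t)x_K(t)+D_K(t)y(t)$$

with $x_K(t)\in\mathbb R^n$. Its *cost* is the $\ell_\infty$-induced gain from $w$ to $z$ with zero initial states. In the time-invariant case this is $\|\Phi\|_1$.

## III. Approximation Method

Split a closed-loop response into its first $N$ samples $\Phi_1$ and its tail $\Phi_2=(\Phi(N),\Phi(N+1),\dots)$. Let $\Phi^N$ minimize

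$$J_N(\Phi)=\|\Phi_1\|_1^2+N^2\|\Phi_2\|_2^2\tag{3}$$

over parameters of length $N$. Apart from the weight $N^2$, this is the finite-dimensional problem (4) of [9].

*Theorem 3.1:* Under Assumption 2.1,

$$\sum_{N\ge1}e_N<\infty,\qquad\sum_{n\ge n_x}\mathcal E(n)<\infty .$$

In particular, $\mathcal E(n)=o(1/n)$. Moreover, $\|\Phi^N\|_1-\mu^o=o(1/N)$.

*Proof:* Let $|\cdot|$ be the maximum row sum norm of a matrix. We can write $(UQV)(t)=\sum_{i+s=t}G_i(Q(s))$, where the $G_i$ are linear maps whose norms $g_i$ decay geometrically. Put

$$\varphi_M(t)=\min\{1,\max\{0,2-t/M\}\}.$$

The parameter with samples $\varphi_M(t)Q^o(t)$ has length $2M$. With $\Phi^o=H-UQ^oV$, its closed-loop response at time $t$ is

$$\varphi_M(t)\Phi^o(t)+(1-\varphi_M(t))H(t)+\sum_{i+s=t}\big(\varphi_M(s+i)-\varphi_M(s)\big)G_i(Q^o(s)).$$

Its cost is therefore at most $\mu^o+b_M$, where

$$b_M=\sum_{t>M}|H(t)|+\sum_{i,s}|\varphi_M(s+i)-\varphi_M(s)|\,g_i\,|Q^o(s)|.$$

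For every $t$,

$$\sum_{M\ge1}|\varphi_M(t+1)-\varphi_M(t)|=\sum_{t/2<M\le t}\frac1M\le1 .$$

Hence

$$\sum_{M\ge1}b_M\le\sum_tt|H(t)|+\sum_iig_i\sum_s|Q^o(s)|<\infty .$$

Since $e_{2M}\le b_M$, monotonicity and (2) give the two sums. A summable nonincreasing sequence is $o(1/n)$. We also have

$$Mb_M\le M\sum_{t>M}|H(t)|+\sum_{s+i>M}ig_i|Q^o(s)|\longrightarrow0 .$$

For parameters of length $N$, the entries of $\Phi_2$ are rational functions with a fixed stable denominator and numerators of degree bounded independently of $N$. They lie in a fixed finite-dimensional space, so $\|\Phi_2\|_1\le C\|\Phi_2\|_2$ (compare [9, Lemma 4.1]). By the Cauchy–Schwarz inequality,

$$\|\Phi^N\|_1^2\le(1+C^2/N^2)\,J_N(\Phi^N).$$

Compare $\Phi^N$ with the tapered solution for $M=\lfloor N/4\rfloor$. The tail of that solution after time $N$ is exponentially small in $N$. It follows that $\|\Phi^N\|_1\le\mu^o+b_M+O(N^{-2})$. □

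## IV. Limits on the Rate of Convergence

We now show that no method improves the exponent in Theorem 3.1.

*Theorem 4.1:* For every $\delta>0$ there are a plant with real coefficients satisfying Assumption 2.1 and a constant $c>0$ with the following property. For every $n\ge1$, each linear controller with at most $n$ states, time invariant or not, has cost at least

$$\mu^o+c\,n^{-1-\delta}.$$

The plant is FIR, with one disturbance and one measurement, and Problem (1) has a unique solution for it.

Combining the two theorems gives the worst-case order.

*Corollary 4.1:* Let $n(\epsilon)$ be the least order of a stabilizing linear time-invariant controller with cost at most $\mu^o+\epsilon$. For every plant satisfying Assumption 2.1, $n(\epsilon)=o(1/\epsilon)$ as $\epsilon\to0$. For every $\alpha<1$, some such plant has $n(\epsilon)\ge\epsilon^{-\alpha}$ for all sufficiently small $\epsilon$.

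The rest of this section proves Theorem 4.1.

### A. From Inequalities to Plants

Let $q=(q_1,\dots,q_{n_q})$ be a vector of real $\ell_1$ sequences, called *variables*. A *signal* is an expression

$$g[q]=h+\sum_if_iq_i$$

with fixed real polynomials $h$ and $f_i$.

*Definition 4.1:* A *program* consists of a *nominal point* $q^*\in\ell_1^{n_q}$ and finitely many signals $g_1,\dots,g_{n_g}$, called *constraints*. Each $g_l[q^*]$ must be nonnegative and have a finite first moment. The *violation* of $q$ is

$$\nu(q)=\sum_l\|g_l[q]_-\|_1 .$$

The program is *rigid with exponent $r\ge0$* if

$$|q_i(t)-q_i^*(t)|\le C(1+t)^r\,\nu(q)\qquad\text{for all }q\in\ell_1^{n_q}\text{ and all }i,t.\tag{4}$$

A sequence is *$r$-forced* if it is the nominal value of a signal in such a program. It is *forced* if it is $r$-forced for some $r$.

A star always denotes a nominal value, and we usually omit the argument $q$. Estimate (4) passes from the variables to every signal. It survives the addition of constraints, and it holds for a union of rigid programs with disjoint variables.

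*Fact 4.1:* Let $\chi$ be a real polynomial whose roots lie on the unit circle and have multiplicity at most $j$. Let $x$ be a real sequence with a finite $j$th moment. Then $x=h+\chi\psi$ with $\psi\in\ell_1$, where $h$ is the Hermite interpolant of $x$ at the roots of $\chi$.

*Proof:* If $|\lambda_0|=1$, the coefficients of $(x(\lambda)-x(\lambda_0))/(\lambda-\lambda_0)$ are bounded by the tail sums of $|x|$. Each such division costs at most one moment. Apply this to $x-h$ and to each term of the partial fraction expansion of $1/\chi$. □

The next lemma turns a rigid program into a standard $\ell_1$ problem.

*Lemma 4.1:* For every rigid program there is an FIR plant satisfying Assumption 2.1, of the form $z=Hw-Uu$, $y=w$ with $w$ scalar, that has the following properties.

1. The impulse response $Q$ of the controller has $q$ among its components.
2. For some $\kappa>0$, the entries of $\kappa Q$ are rows of $\Phi[Q]=H-UQ$.
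3. There is a set $I$ of $2n_g$ rows such that, for every $Q\in\ell_1$,
$$\nu(q)\le\sum_{i\in I}\big(\|\Phi_i[Q]\|_1-\mu^o\big).\tag{5}$$
4. The optimal $Q$ is unique and has $q=q^*$.

*Proof:* Put $M_l=\sum_tg_l^*(t)$ and $\mu=1+\max_lM_l$. By Fact 4.1, $g_l^*=M_l+\nabla\psi_l^*$ with $\psi_l^*\in\ell_1$. Let $Q=(q,\psi_1,\dots,\psi_{n_g})$ and $\tilde g_l=M_l+\nabla\psi_l$. Take the rows of $\Phi[Q]$ to be

$$(\mu-M_l)\lambda+\lambda^2\tilde g_l,\qquad\mu\lambda+\lambda^2(g_l-\tilde g_l),\qquad\kappa Q_i,\tag{6}$$

where $\kappa>0$ satisfies $\kappa\|Q^*\|_1<\mu$. Let $I$ consist of the first two families.

Since $\psi_l\in\ell_1$, the samples of $\tilde g_l$ sum to $M_l$. The rows in $I$ therefore have norms

$$\mu+2\|(\tilde g_l)_-\|_1\qquad\text{and}\qquad\mu+\|g_l-\tilde g_l\|_1 .$$

Thus $\mu^o=\mu$, the point $Q^*$ is optimal, and (5) holds. At any optimum $\nu(q)=0$ and $\tilde g_l=g_l$. Rigidity gives $q=q^*$, and then $\psi_l=\psi_l^*$.

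The matrices $H$ and $U$ defined by (6) are polynomial, $H(0)=0$, and $U$ contains the block $-\kappa I_{n_q+n_g}$. A shift-register realization has $A$ nilpotent, $C_2=0$, $D_{21}=1$, and $D_{22}=0$. This gives A1), A2), A4), and A5). Condition A3) holds because $U$ is injective on the unit circle. □

*Remark 4.1:* The rows that secure A3) are inactive at the optimum, and the active rows of $U$ lose rank at $\lambda=1$. This is why Assumption 2.1 does not prevent slow decay. We do not claim that these problems are well posed in the sense of [9, Def. 4.1].

Forced sequences can be combined in two elementary ways.

*Lemma 4.2:*

a) If $x_1^*$ and $x_2^*$ are $r$-forced and $h,f_1,f_2$ are polynomials, then $h+f_1x_1^*+f_2x_2^*$ is $r$-forced.

b) Let $\chi$ be a real polynomial whose roots are simple and lie on the unit circle. If $\psi^*\in\ell_1$ and $\chi\psi^*$ is $r$-forced, then $\psi^*$ is $(r+1)$-forced.

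*Proof:* For a), take the union of the two programs. For b), let $x$ be a signal with nominal value $\chi\psi^*$. Add the variable $\psi$ and the constraints $\pm(\chi\psi-x)$. The $t$th sample of $\chi(\psi-\psi^*)$ is then at most $C(1+t)^r\nu$ in modulus. The Taylor coefficients of $1/\chi$ are bounded, which gives (4) for $\psi$ with exponent $r+1$. □

### B. A Train of Forced Pulses

Fix an integer $m\ge4$, and define

$$t_k=m^k,\qquad\tau_k=3t_k,\qquad W_0=[0,\tau_0],\qquad W_k=(\tau_{k-1},\tau_k]\quad(k\ge1).$$

The windows $W_k$ partition the time axis, and $t_k\in W_k$.

*Theorem 4.2:* There is a number $\sigma_0\in(0,m^{-4})$, depending only on $m$, such that

$$\sum_{k\ge0}\omega_k\sigma^k\lambda^{t_k}\tag{7}$$

is $4$-forced for every $\sigma\in(0,\sigma_0]$ and every sequence $\omega_k\in\{0,1\}$.

*Proof:* See Appendix A. □

The pulses are distributed cyclically among four channels. Certain combinations of the tail moments of the channels are sums of B-splines, so they are nonnegative and can serve as constraints. A weighted sum of these constraints controls the spread of each pulse about $t_k$. Further constraints pass the sequence $\omega$ from each pulse to the next.

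### C. Slowly Decaying Pulses

The pulses in (7) are too small for our purpose. We enlarge them by integrating over short intervals, and then recover sharp pulses with the following lemma. For even $k$, put $J_k=W_k\cup W_{k+1}$.

*Lemma 4.3:* Let $v^*\ge0$ have a finite first moment and at most one nonzero sample in each $J_k$. Suppose that

$$v^*=x^*+\nabla^3\psi^*,\qquad|\psi^*|\le F^*,$$

where $x^*$ and $F^*$ are $r$-forced. Suppose also that $F^*$ has a finite first moment and vanishes at the last three points of every $J_k$. Then $v^*$ is $(r+5)$-forced.

*Proof:* See Appendix B. □

*Theorem 4.3:* Let $a=1/(16m)$. There are positive integers $D$, $k_0$, and $r$, depending only on $m$, with the following property. The times $T_k=m^k+(D+2)2^k$ satisfy $T_k\le2m^k$ for $k\ge k_0$, and

$$v_{\mathcal K}^*=\sum_{k\in\mathcal K}a^k\lambda^{T_k}$$

is $r$-forced for every set $\mathcal K$ of even integers $k\ge k_0$.

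*Proof:* See Appendix C. □

Since $r$ does not depend on $\mathcal K$, we may choose $\mathcal K$ after $r$ is known.

### D. Concentration of the Suboptimal Solutions

Given $\delta$, choose $\eta\in(0,1/4)$ with $(1+\eta)(1+4\eta)\le1+\delta$. Choose $m$ with $m^\eta\ge16$, and take $a,k_0,r,T_k$ from Theorem 4.3. Then

$$T_k^{-1-\eta}\le a^k\le2/T_k\qquad(k\ge k_0).\tag{8}$$

Let $d\ge2/\eta$ be an integer, and let $\langle\cdot\rangle$ denote the distance to $\mathbb Z^d$ in the maximum norm. Choose $\theta\in[0,1]^d$ such that the numbers $1$ and $e^{\pm2\pi\mathrm i\theta_j}$ are distinct and

$$\langle t\theta\rangle\ge\tfrac14t^{-\eta}\qquad\text{for all integers }t\ge1.\tag{9}$$

This is possible because the set on which (9) fails has measure at most $2^{-d}\sum_{t\ge1}t^{-2}<1$. Define

$$S_k=\big\{t\ge0:\ \langle(t-T_k)\theta\rangle<\tfrac18T_k^{-\eta}\big\}.$$

By (9), distinct points of $S_k$ are more than $T_k$ apart. Since $T_k\in S_k$, it is the least element.

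Call $\mathcal K$ *sparse* if it is an infinite set of even integers $k\ge k_0$ in which consecutive elements have ratio at least $\rho=(r+2)/\eta$. If $k'$ is the predecessor of $k$ in $\mathcal K$, write $L_k=T_{k'}$. Then

$$L_k^{\,r+2}\le CT_k^{\eta}.\tag{10}$$

*Lemma 4.4:* For every sparse $\mathcal K$ there are a rigid program, a signal $v$, and a constant $c_1>0$ with the following property. For all sufficiently large $k\in\mathcal K$, the inequality $\nu(q)\le c_1T_k^{-1-4\eta}$ implies

$$\sum_{t\in S_k}|v(t)|>\sum_{t>L_k,\ t\notin S_k}|v(t)|.\tag{11}$$

*Proof:* Let

$$\chi=(1-\lambda)\prod_{j=1}^d(1-2\lambda\cos2\pi\theta_j+\lambda^2).$$

The sequence $v^*=v_{\mathcal K}^*$ has a finite first moment, so $v^*=h+\chi\psi^*$ by Fact 4.1. By Lemma 4.2, $\psi^*$ is the nominal value of a signal $\psi$ in a program with exponent $r+1$. Put $v=h+\chi\psi$ and add $v$ to the constraints.

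Write $T=T_k$, $L=L_k$, and

$$\Delta=\sum_{t\le L}|v(t)-v^*(t)|+\|v_-\|_1+\sum_{t>T}v^*(t).$$

Rigidity, (10), and $\rho\ge2$ give

$$\Delta\le CT^\eta\nu+2a^{2k}.\tag{12}$$

The transform of $v-v^*$ vanishes at the roots of $\chi$. Hence $\sum_tf(t)(v-v^*)(t)=0$, both for $f=1$ and for

$$f(t)=\sum_{j=1}^d\big(1-\cos2\pi(t-T)\theta_j\big).$$

The first choice gives

$$\sum_{t>L}|v(t)|\ge a^k-\Delta.$$

The second choice satisfies $0\le f\le2d$ and $f(T)=0$. It gives $\sum_{t>L}f(t)v(t)\le2d\Delta$, and so $\sum_{t>L}f(t)|v(t)|\le6d\Delta$.

Since $1-\cos2\pi s\ge8s^2$ for $|s|\le\frac12$, we have $f\ge T^{-2\eta}/8$ outside $S_k$. The right side of (11) is therefore at most $48dT^{2\eta}\Delta$. Thus (11) holds whenever $97dT^{2\eta}\Delta<a^k$. By (8) and (12), this is true for large $k$ if $c_1$ is small enough. □

### E. The Lower Bound on the Order

*Proof of Theorem 4.1:* Let $k_i=2\lceil(1+\eta)^i\rceil$, and choose an integer $\Lambda$ with $(1+\eta)^\Lambda>\rho$. After finitely many terms are discarded, the residue classes of $i$ modulo $\Lambda$ split the $k_i$ into $\Lambda$ sparse sets. Take the union of the corresponding programs from Lemma 4.4, let $c_1$ be the least of their constants, and apply Lemma 4.1. This defines the plant.

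By monotonicity it suffices to treat large $n$. Let $k=k_i$ be the first term with $T_k\ge4n$. Since $k_i\le(1+\eta)k_{i-1}+2$,

$$T_k\le Cn^{1+\eta}.\tag{13}$$

Let $v$ and $L_k$ belong to the sparse set that contains $k$. Put $G=T_k-L_k$. For large $n$, (10) gives $G\ge2n$.

Suppose that a linear controller with at most $n$ states has finite cost $\gamma$. Let $Q_s(\tau)$ be its output at time $s+\tau$ in response to a unit pulse at time $s$. The array $(Q_s)_{s\ge0}$ has two properties.

- (i) For every row $i$ and time $t$, $\ \sum_{s\le t}|\Phi_i[Q_s](t-s)|\le\gamma$.
- (ii) For every $t'$, the sequences $(Q_s(t-s))_{t\ge t'}$ with $0\le s<t'$ span a space of dimension at most $n$.

Property (i) is the formula for the induced gain. Property (ii) holds because these sequences are linear functions of $x_K(t')$.

*Step 1: In any array satisfying (ii), at most $n$ of $Q_0,\dots,Q_{G-1}$ belong to $\ell_1$ and satisfy (11).*

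Let $v_s$ be the signal $v$ evaluated at $Q_s$, and put $V_s(t)=v_s(t-s)$ for $t\ge T_k$. For large $k$, $L_k$ exceeds the degrees of the polynomials that define $v$. Then $V_s$ is the image of $(Q_s(t-s))_{t\ge G}$ under a linear map that does not depend on $s<G$. By (ii), the $V_s$ span a space of dimension at most $n$.

The sets $S_k+s$, $0\le s<G$, are disjoint subsets of $[T_k,\infty)$. If $v_s$ satisfies (11), then $V_s$ has larger $\ell_1$ norm on $S_k+s$ than off it. Such sequences are linearly independent. Indeed, a relation $\sum_s\alpha_sV_s=0$ among them would give

$$\sum_s|\alpha_s|\sum_{t\in S_k+s}|V_s(t)|\le\sum_s\sum_{s'\ne s}|\alpha_{s'}|\sum_{t\in S_k+s}|V_{s'}(t)|\le\sum_{s'}|\alpha_{s'}|\sum_{t\notin S_k+s'}|V_{s'}(t)|,$$

and this forces all $\alpha_s=0$.

*Step 2: Averaging.*

For a time-invariant controller all the $Q_s$ coincide. Step 1, Lemma 4.4, and (5) then already give $\gamma-\mu^o\ge cT_k^{-1-4\eta}$.

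In general, let $\Omega$ be the set of all arrays satisfying (i) and (ii). Their entries are bounded by $\gamma/\kappa$, and both conditions are closed under pointwise limits. Thus $\Omega$ is a nonempty compact metrizable space. The shift $(Q_s)\mapsto(Q_{s+1})$ maps it continuously into itself. By the Krylov–Bogolyubov theorem [19], every such map has an invariant Borel probability measure. Let $\mathbb E$ denote expectation under one.

By invariance, $\mathbb E|\Phi_i[Q_s](\tau)|$ does not depend on $s$. Taking expectations in (i) and letting $t\to\infty$ gives

$$\mathbb E\|\Phi_i[Q_s]\|_1\le\gamma\qquad\text{for all }i,s.$$

In particular, every $Q_s$ is almost surely in $\ell_1$. Let $\nu_s$ be the violation of its component $q$. By (5), $\mathbb E\nu_s\le2n_g(\gamma-\mu^o)$.

By Step 1 and Lemma 4.4, almost surely at least $G-n\ge G/2$ of the numbers $\nu_0,\dots,\nu_{G-1}$ exceed $c_1T_k^{-1-4\eta}$. Averaging over $s$ and using (13), we obtain

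$$2n_g(\gamma-\mu^o)\ge\tfrac12c_1T_k^{-1-4\eta}\ge c\,n^{-(1+\eta)(1+4\eta)}\ge c\,n^{-1-\delta}.\qquad\square$$

## V. Example

Irrational coefficients may enter the plant of Theorem 4.1 through $\theta$ and through the sparse sets. They are not needed for polynomial order inflation.

*Theorem 5.1:* There is a plant with rational state-space matrices, satisfying Assumption 2.1, with the following properties.

1. The optimal closed-loop map is unique, and one of its entries has the unit circle as a natural boundary. In particular, it is not rational and does not decay exponentially.
2. There are constants $c>0$ and $\alpha<\infty$ such that $\mathcal E(n)\ge cn^{-\alpha}$ for all $n\ge1$.

*Proof:* Take the program of Appendix A with $m=4$, all $\omega_k=1$, and a rational $\sigma\in(0,\sigma_0]$. Apply Lemma 4.1, choosing $\kappa$ and the constant $K$ in (14) rational. All other coefficients of the plant are rational expressions in $\sigma$ and in the moments of order at most three of the sequences $v_{j,l}^*$. These moments are sums of geometric series with rational terms, so they are rational.

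By (6), one entry of the optimal closed-loop map is a multiple of $\lambda$ plus

$$\lambda^2v_{0,3}^*=\lambda^2\sum_{k\equiv0\ (\mathrm{mod}\ 4)}\sigma^k\lambda^{4^k}.$$

This series has radius of convergence one, and the ratios of its consecutive exponents stay above a constant greater than one. By Hadamard's gap theorem [14], such a series cannot be continued across any point of its circle of convergence. This proves 1).

For 2), consider the signal $x=\sum_jv_{j,3}$, whose nominal value is $\sum_k\sigma^k\lambda^{t_k}$. Given $n$, take the least $k\ge2$ with $G=t_k/2>n$, and form the matrix

$$\big[x(t_k+i-i')\big]_{0\le i,i'<G}.$$

Its nominal value is $\sigma^k$ times the identity. For a time-invariant controller with $n$ states, $x(t)=\tilde CA_K^{t-4}B_K$ for $t\ge4$ and some row vector $\tilde C$. The matrix then has rank at most $n<G$, so one of its entries differs from its nominal value by at least $\sigma^k/G$.

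Rigidity with exponent four gives $\nu\ge c\sigma^kt_k^{-5}$. By (5), statement 2) holds with $\alpha=5+\log_4(1/\sigma)$. □

## VI. Conclusion

For a fixed plant under the standard assumptions, order $o(1/\epsilon)$ always suffices for accuracy $\epsilon$, and no smaller power of $1/\epsilon$ suffices for all plants. Thus $Q$-design and the reweighted quadratic program (3) attain the best possible worst-case exponent. A combination with DA may lower the order on particular problems, but it cannot remove polynomial inflation in general. Neither can periodic or other linear time-varying controllers.

The results say nothing about typical plants or about nonlinear controllers, which behave differently under state feedback [18]. The best exponent for plants of a given dimension remains open, as does the best exponent for plants with rational coefficients.

## Appendix

### A. Proof of Theorem 4.2

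Channel indices $j$ are read modulo four, and $l$ ranges over $\{0,1,2,3\}$. We assume $\sigma<m^{-4}$. Two further smallness conditions appear below, neither of which involves $\omega$.

*Step 1: The program.* Put

$$\xi_k=\sum_{i\ge0}2\omega_{k+i}3^{-i-1}\in[0,1],\qquad\text{so that}\quad3\xi_k=2\omega_k+\xi_{k+1}.$$

Define sixteen sequences $v_{j,l}^*$ by

$$v_{k,2\omega_k}^*(t_k)=\sigma^k(1-\xi_{k+1}),\qquad v_{k,2\omega_k+1}^*(t_k)=\sigma^k\xi_{k+1}\qquad(k\ge0),$$

with all other samples zero. They have finite third moments, so $v_{j,l}^*=h_{j,l}+\nabla^3q_{j,l}^*$ by Fact 4.1. The variables are the $q_{j,l}$, and we set

$$v_{j,l}=h_{j,l}+\nabla^3q_{j,l},\qquad u_j=\sum_lv_{j,l}.$$

If $q$ has finite support, then so does $v_{j,l}$, and *its moments of orders $0$, $1$, and $2$ equal those of $v_{j,l}^*$*.

For $i=0,1,2$, define the tail moments

$$(R^iv)(t)=\sum_{s>t}(s-t)^iv(s).$$

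With $\mathcal T=R^0$, we have $R^1=\mathcal T+\mathcal T^2$ and $R^2=\mathcal T+3\mathcal T^2+2\mathcal T^3$. Also $\mathcal T\nabla\psi=-\psi$ for $\psi\in\ell_1$. Consequently each $R^iv_{j,l}$ agrees with a fixed signal, both for finitely supported $q$ and for $q=q^*$. We use the same symbol for that signal.

Define numbers $c_{i,n}$ by

$$\sum_{n=0}^3c_{i,n}X^n=\prod_{e=0}^i(1-\sigma m^eX),$$

and define the signals

$$x_j^i=\sum_{n=0}^3c_{i,n}R^iu_{j-n},\qquad\zeta_j=R^0\Big(\sum_llv_{j,l}-3\sigma(v_{j-1,1}+v_{j-1,3})\Big).$$

The constraints are

$$v_{j,l},\qquad x_j^i+K,\qquad\zeta_j,\qquad3x_j^0-\zeta_j.\tag{14}$$

Here $K$ is a constant polynomial, so it affects only the sample at $t=0$. We take it large enough to make those nominal samples nonnegative.

*Step 2: The nominal point.* For $t\ge1$,

$$x_j^{i*}(t)=\sum_{k\ge0,\ k\equiv j}\sigma^k\sum_{n=0}^{i+1}c_{i,n}\sigma^{-n}(m^{k-n}-t)_+^i,\tag{15}$$

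where $s_+^0$ is $1$ for $s>0$ and $0$ otherwise. The terms with $n>k$ vanish.

The functional $f\mapsto\sum_nc_{i,n}\sigma^{-n}f(m^{k-n})$ annihilates polynomials of degree at most $i$, and its coefficient at the largest node is one. It is therefore a positive multiple of the divided difference at $m^{k-i-1},\dots,m^k$. The divided difference of $(\cdot-t)_+^i$ at $i+2$ distinct nodes is a B-spline in $t$: it is nonnegative and vanishes outside the interval spanned by the nodes [2].

Hence (15) is nonnegative. Since $t_k<\tau_k<t_{k+1}$ and $i\le2$, we also get

$$x_k^{i*}(\tau_k)=0\qquad(k\ge0).\tag{16}$$

The $k$th term of (15) is $O(\sigma^km^{2k})$ and is supported in $[0,m^k]$, so the first moment is finite.

With $I_0=\{0\}$ and $I_k=[t_{k-1},t_k)$ for $k\ge1$, direct substitution gives

$$x_j^{0*}=\sum_{k\equiv j}\sigma^k\mathbf 1_{I_k},\qquad\zeta_j^*=3\sum_{k\equiv j}\sigma^k\xi_k\mathbf 1_{I_k}.$$

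Thus $0\le\zeta_j^*\le3x_j^{0*}$, and (14) is a program.

*Step 3: An identity.* For numbers $\gamma_0,\gamma_1,\gamma_2$ to be chosen, define

$$\pi_n(X)=\sum_{i=0}^2\gamma_ic_{i,n}(X-3)^i,$$

$$p_0(X)=(X-1)^2,\qquad p_{n+1}(X)=p_n(mX)-\pi_n(mX)\qquad(0\le n\le3).$$

The condition $p_4=p_0$ is a system of three linear equations in the $\gamma_i$, with coefficients continuous in $\sigma$.

At $\sigma=0$ we have $\pi_1=\pi_2=\pi_3=0$, and the system reads $\pi_0(X)=(X-1)^2-(m^{-4}X-1)^2$. It is nonsingular, with the positive solution

$$\gamma_0=4-(1-3m^{-4})^2,\qquad\gamma_1=4+2m^{-4}(1-3m^{-4}),\qquad\gamma_2=1-m^{-8}.$$

In this case $p_n(X)=(m^{n-4}X-1)^2\ge1/16$ on $[0,3]$ for $n=1,2,3$. By continuity, for all sufficiently small $\sigma$ we can arrange

$$p_4=p_0,\qquad\gamma_0,\gamma_1,\gamma_2>0,\qquad p_1,p_2,p_3\ge\tfrac1{20}\ \text{ on }[0,3].\tag{17}$$

Read the indices of $p$ and $\pi$ modulo four. For $s\in W_k$ the recursion telescopes to

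$$\sum_{k':\,\tau_{k'}<s}\pi_{k'-j}(s/t_{k'})=p_{-j}(s)-p_{k-j}(s/t_k).$$

Multiply by $u_j(s)$ and sum over $j$ and $s$. This gives

$$\sum_k\sum_{s\in W_k}\sum_{j,l}p_{k-j}(s/t_k)\,v_{j,l}(s)+\sum_k\sum_i\gamma_it_k^{-i}\,x_k^i(\tau_k)=\sum_j\sum_sp_{-j}(s)\,u_j(s).\tag{18}$$

All sums converge absolutely, both for finitely supported $q$ and for $q^*$. The right side depends only on moments of order at most two, so it has the same value in both cases. At $q^*$ the left side vanishes, by (16) and $p_0(1)=0$. Therefore *the left side of (18) is zero for every finitely supported $q$*.

*Step 4: Location of the pulses.* Fix a finitely supported $q$, and write $\nu=\nu(q)$. The left side of (18) is a sum of distinct samples of constraints. By (17) the weights are nonnegative, and they are bounded. The negative terms thus total at most $C\nu$ in modulus, and so do the positive terms. It follows that

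$$\sum_k\sum_{s\in W_k}\sum_{j\not\equiv k}\sum_l|v_{j,l}(s)|\le C\nu,\tag{19}$$

$$\sum_k\sum_{s\in W_k}\sum_l(s/t_k-1)^2|v_{k,l}(s)|\le C\nu,\tag{20}$$

$$\sum_k\big(|x_k^0(\tau_k)|+|\zeta_k(\tau_k)|\big)\le C\nu.\tag{21}$$

The bound on $\zeta$ in (21) follows from the bound on $x^0$ and the last two families in (14).

*Step 5: Amplitudes of the pulses.* Put

$$d_{k,l}=\sum_{s\in W_k}(v_{k,l}-v_{k,l}^*)(s),\qquad\alpha_k=\sum_ld_{k,l},\qquad\beta_k=\sum_ll\,d_{k,l},$$

with $d_{-1,l}=0$. The sums

$$\Sigma=\sum_{k,l}|d_{k,l}|,\qquad\Sigma'=\sum_k(|\alpha_k|+|\beta_k|)$$

are finite.

For $k\ge4$, the sum of $u_k-\sigma u_{k-1}$ over $(\tau_{k-4},\tau_k]$ equals $x_k^0(\tau_{k-4})-x_k^0(\tau_k)$, and its nominal value is zero. For $k\le3$, the sum over $[0,\tau_k]$ differs from its nominal value by $-x_k^0(\tau_k)$, because the zeroth moments are fixed. In either case, the deviation from the nominal value is $\alpha_k-\sigma\alpha_{k-1}$ plus samples that occur in (19). Each such sample is used at most twice as $k$ varies. The same reasoning applies to $\zeta_k$. By (19) and (21),

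$$\sum_k|\alpha_k-\sigma\alpha_{k-1}|+\sum_k|\beta_k-3\sigma(d_{k-1,1}+d_{k-1,3})|\le C\nu .$$

Hence

$$\Sigma'\le4\sigma\Sigma+C\nu.\tag{22}$$

The fixed zeroth moments and (19) also give $|\sum_kd_{k,l}|\le C\nu$ for each $l$. Since

$$(l-2\omega_k)(l-2\omega_k-1)=l^2-(4\omega_k+1)l+6\omega_k,$$

we obtain

$$\sum_{k,l}(l-2\omega_k)(l-2\omega_k-1)\,d_{k,l}\le6\Sigma'+C\nu.\tag{23}$$

Call $(k,l)$ *unused* if $l\notin\{2\omega_k,2\omega_k+1\}$. The weight in (23) lies in $[2,6]$ at unused pairs and is zero at the others. At unused pairs the nominal samples vanish, so the negative parts of these $d_{k,l}$ total at most $\nu$. Therefore

$$\sum_{\text{unused}}|d_{k,l}|\le3\Sigma'+C\nu .$$

For each $k$, the two remaining $d_{k,l}$ are determined by $\alpha_k$, $\beta_k$, and the unused ones, through a $2\times2$ system with bounded entries and determinant one. Thus $\Sigma\le C_0\Sigma'+C\nu$ with an absolute constant $C_0$. If $\sigma\le1/(8C_0)$, then (22) gives $\Sigma\le C\nu$.

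*Step 6: Rigidity.* If $s\ne t_k$, then $(s/t_k-1)^2\ge t_k^{-2}$. By (19), (20), and $\Sigma\le C\nu$,

$$\sum_{s\in W_k}|v_{j,l}(s)-v_{j,l}^*(s)|\le Ct_k^2\,\nu .$$

Summing over the windows gives $\sum_{s\le t}|v_{j,l}(s)-v_{j,l}^*(s)|\le C(1+t)^2\nu$. The Taylor coefficients of $\nabla^{-3}$ up to index $t$ are at most $(1+t)^2$, so (4) holds with $r=4$.

Both sides of (4) are continuous on $\ell_1$, so it extends from finitely supported $q$ to all $q$. Finally, (7) is the nominal value of the signal $\sum_j(v_{j,2}+v_{j,3})$. □

### B. Proof of Lemma 4.3

Take a program with exponent $r$ that contains signals $x$ and $F$ with the given nominal values. Add a variable $\psi$, put $v=x+\nabla^3\psi$, and add the constraints $v$, $F-\psi$, and $F+\psi$. The hypotheses show that this is a program.

At each of the last three points $t$ of $J_k$, we have $F^*(t)=\psi^*(t)=0$. Hence

$$|\psi(t)|\le|F(t)|+\nu\le Ct_k^r\nu .$$

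Choose $s_k\in J_k$ such that $v^*$ vanishes on $J_k\setminus\{s_k\}$. Let $P(t)$ be either $1$ or $(t-s_k)^2$. The third differences of $P$ vanish. By summation by parts, $\sum_{t\in J_k}P(t)\,\nabla^3(\psi-\psi^*)(t)$ involves only the values of $\psi$ at the last three points of $J_k$ and, if $k\ge2$, of $J_{k-2}$. Their coefficients are $O(t_k^2)$. Adding the contribution of $x-x^*$, we obtain

$$\Big|\sum_{t\in J_k}P(t)\,(v-v^*)(t)\Big|\le Ct_k^{r+3}\nu .$$

The choice $P=(t-s_k)^2$, together with $\|v_-\|_1\le\nu$, bounds the sum of $|v|$ over $J_k\setminus\{s_k\}$ by $Ct_k^{r+3}\nu$. The choice $P=1$ then gives the same bound for $|v(s_k)-v^*(s_k)|$. Therefore

$$\sum_{s\le t}|\nabla^3(\psi-\psi^*)(s)|\le C(1+t)^{r+3}\nu .$$

Dividing by $\nabla^3$ gives (4) for $\psi$ with exponent $r+5$. □

### C. Proof of Theorem 4.3

Choose $D\ge1$ such that $b=a2^{-D}\le\sigma_0/4$. Choose $k_0\ge2$ such that $(3D+7)2^k\le m^k$ for all $k\ge k_0$. All sums below run over $k\in\mathcal K$, and inside a sum $s$ stands for $2^k$.

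We apply Theorem 4.2 and Lemmas 4.2 and 4.3 a number of times that depends only on $D$. The resulting exponent is therefore independent of $\mathcal K$.

*Step 1: Delayed pulses.* We show that, for each integer $i$ with $0\le i\le3D+7$,

$$E_i=\sum b^k\lambda^{t_k+is}$$

is forced. For every integer $n\ge0$,

$$\lambda^n=1-n\nabla+\binom n2\nabla^2-\nabla^3Y_n,\qquad Y_n=\sum_{0\le t<n}\binom{n-1-t}2\lambda^t .$$

Taking $n=i2^k$ gives $E_i=x^*+\nabla^3\psi^*$. Here $x^*$ is a combination, with polynomial coefficients, of sequences (7) with $\sigma=b$, $2b$, and $4b$, so it is forced. Moreover,

$$|\psi^*|\le F^*=i^2\sum(4b)^k\mathbf 1_{[t_k,t_{k+1})}.$$

The sequence $\nabla F^*$ is a linear combination of two sequences (7) with $\sigma=4b$. Thus $F^*$ is forced by Lemma 4.2. It has a finite first moment because $4bm^2<1$, and it vanishes at the last three points of each $J_k$. Lemma 4.3 now applies to $E_i$.

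*Step 2: Integration.* Let $\Gamma_s=1+\lambda+\dots+\lambda^{s-1}=(1-\lambda^s)/\nabla$. Suppose that $P$ is a fixed polynomial, $j+\deg P\le3D+7$, and $2^jb<1$. Then

$$\sum b^k\lambda^{t_k}\,\Gamma_s^{\,j}\,P(\lambda^s)\tag{24}$$

belongs to $\ell_1$, and its product with $\nabla^j$ is a linear combination of the $E_i$. By Lemma 4.2, every sequence (24) is forced.

*Step 3: Matching three moments.* Put $g(X)=(e^X-1)/X$. Choose polynomials $P_1$ and $P_2$ of degree at most two such that, as $X\to0$,

$$P_1(e^X)=g(X)^D+O(X^3),\qquad P_2(e^X)=g(X)^{-D}+O(X^3).$$

Since $\Gamma_s(e^X)=s\,g(sX)/g(X)$, the polynomial

$$\Pi_s=s^{-D}P_1(\lambda)\,P_2(\lambda^s)\,\Gamma_s^{\,D}$$

satisfies $\Pi_s(e^X)=1+O(X^3)$. Hence $1=\Pi_s+\nabla^3Z_s$ for a polynomial $Z_s$.

The degree of $\Pi_s$ is at most $(D+3)s$, and $\|\Pi_s\|_1\le\|P_1\|_1\|P_2\|_1$. Therefore $Z_s$ has degree less than $(D+3)s$. Its coefficients are at most $C_1s^2$ in modulus, where $C_1$ depends only on $D$.

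*Step 4: Recovering sharp pulses.* We have $v_{\mathcal K}^*=x^*+\nabla^3\psi^*$, where now

$$x^*=\sum a^k\lambda^{T_k}\Pi_s,\qquad\psi^*=\sum a^k\lambda^{T_k}Z_s .$$

Since $a^ks^{-D}=b^k$ and $T_k=t_k+(D+2)s$, the sequence $x^*$ is $P_1$ times a sequence (24) with $j=D$ and $\deg P\le D+4$. It is therefore forced.

Define

$$F^*=C_1\sum b^k\lambda^{t_k}\,\Gamma_s^{\,D+2}\,\Gamma_{(2D+5)s}.$$

This has the form (24) with $j=D+3$ and $\deg P=2D+4$, and $2^{D+3}b=8a<1$. So $F^*$ is forced.

The $k$th term of $F^*$ is nonnegative. It equals $C_1b^ks^{D+2}=C_1a^ks^2$ throughout $[T_k,\,T_k+(D+3)s)$, which contains the support of the $k$th term of $\psi^*$. Thus $|\psi^*|\le F^*$.

The same term is supported in $[t_k,2t_k]$, and its samples sum to $C_1(2D+5)(8a)^k$. Hence $F^*$ vanishes at the last three points of every $J_k$, and its first moment is finite because $8am=1/2$.

Finally, $v_{\mathcal K}^*$ is nonnegative, has a finite first moment, and has at most one nonzero sample in each $J_k$. By Lemma 4.3 it is forced. □
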